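# Leave-One-Out Cross-Validation for Graphon Neighborhood Smoothing: Tied Distances and a Square-Root Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Aalipur and Kilby tune leave-one-out neighborhood smoothing by minimizing a row-wise cross-validation score. They show that the expected score equals the risk up to an additive constant, and leave open whether the minimizer satisfies an oracle risk bound. We prove that it does not.

Fix any blockwise Lipschitz graphon bounded away from zero and one, and search over all neighborhood sizes from $\log n$ to $n-2$. For some $\gamma>0$, with probability tending to one, the selector keeps at most $n^{1/2-\gamma}$ neighbors and its mean squared error over the row is at least $n^{-1/2+\gamma}$. Under the further assumptions of Aalipur and Kilby, deterministic sizes achieve error of order $n^{-2/3}$, and $(\log n)/n$ in block models. The exponent $1/2$ is sharp, in that no single $\gamma>0$ works for the whole class. A polynomial loss in expected error occurs even with two suitably chosen candidate sizes. The cause is exact ties among two-hop distances, which we locate by a switching argument. Deleting half of the columns at once restores an oracle inequality.

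## 1. Introduction

In a graphon model, vertices $i$ and $j$ are joined with probability $P_{ij}=f(\xi_i,\xi_j)$, where the positions $\xi_i$ are unobserved. Neighborhood smoothing estimates $P_{ij}$ by averaging the edges from $j$ to the $h$ vertices that most resemble $i$. Zhang, Levina and Zhu (2017) measure resemblance through counts of two-step paths. Aalipur and Kilby (2026), abbreviated AK, delete $j$ before computing these counts and obtain confidence intervals for $P_{ij}$. Their guarantees concern a deterministic $h$.

As an example, take an Erdős–Rényi graph with edge probability $1/2$. The leave-one-out (LOO) estimate has risk exactly $1/(4h)$, so a good tuning rule should use a constant fraction of the vertices. The cross-validation score proposed by AK has expectation $1/4+1/(4h)$. We show that its minimizer over all sizes is nevertheless $o(\sqrt n)$ in probability.

When covariates are observed, LOO cross-validation is a sound way to choose the number of neighbors. Li (1984, 1987) proved consistency and, under conditions on the risk, asymptotic optimality. Azadkia (2019) bounded the excess risk by $O(\sqrt{\log n/n})$ when all sizes are searched in fixed dimension. For networks, Chen and Lei (2018) and Li, Levina and Zhu (2020) developed validation by node splitting and by edge sampling. These results do not cover the score of AK, in which an edge held out for one term helps to rank the neighbors for every other term.

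Other work relates the performance of cross-validation to stability. Breiman (1996) argued, through heuristics and simulations, that leaving out one observation can be worse than leaving out many when a procedure is unstable. Kearns and Ron (1999) studied the stability needed for LOO error bounds. Bayle, Janson and Mackey (2026) showed that comparisons between stable Lasso fits can be unstable. The failure studied here is of the kind Breiman described, and we prove that it changes the rate of convergence for every graphon covered by AK.

The mechanism is as follows. Unnormalized two-hop distances are integers. Deleting $j$ typically moves the distance from $i$ to $k$ by at most one, and moves it only if $A_{kj}\ne A_{ij}$. Suppose the boundary of the neighborhood passes through a group of tied vertices. The deletion then breaks the tie according to whether each vertex agrees with the held-out edge. This can lower the score by more than the entire variance of the estimate. Unbiasedness at each fixed $h$ gives no protection, since the ties occur at random ranks and minimization finds them.

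The paper makes three contributions. All concern a fixed blockwise Lipschitz graphon bounded away from zero and one.

1. **Ties among two-hop distances.** We bound the number of vertices at nearly equal distances from $i$. We also show that isolated ties of any fixed size occur among the nearest $n^{1/2-\gamma}$ vertices, with $\gamma>0$ depending on that size.

2. **Failure of the oracle bound.** On the grid of all sizes at least $\log n$, the selected estimate has error at least $n^{-1/2+\gamma}$ with high probability. This gives a negative answer to the oracle question in Section 7.2 of AK. For each $\eta>0$, the expected error is at least $n^{-1/2-\eta}$ on every subgrid containing one particular size.

3. **Sharpness of the exponent.** For each $\eta>0$, there is a constant graphon for which the selected estimate on the full grid has error $O(n^{-1/2+\eta})$ with high probability.

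Table 1 compares the tuning rules. Its last column comes from a standard hold-out argument, included to show that the loss is avoidable.

**Table 1.** Row mean squared error under the assumptions of AK. The lower bounds use all sizes from $\log n$ to $n-2$ and hold with probability tending to one.

| Model | Deterministic size (AK) | LOO selector | Two-fold selector |
|---|---|---|---|
| General | $O_{\mathbb P}(n^{-2/3})$ | $\ge n^{-1/2+\gamma}$ | $O_{\mathbb P}(n^{-2/3})$ |
| Block model | $O_{\mathbb P}(\log n/n)$ | $\ge n^{-1/2+\gamma}$ | $O_{\mathbb P}(\log n/n)$ |

## 2. Model and tuning procedure

### 2.1 Graphon model and assumptions

Let $\xi_1,\dots,\xi_n$ be independent and uniform on $[0,1]$, and let $f$ be a fixed symmetric graphon. Set $P_{uv}=f(\xi_u,\xi_v)$ for $u\ne v$ and $P_{uu}=0$. Given the positions, the symmetric adjacency matrix $A$ has zero diagonal and independent $\operatorname{Bernoulli}(P_{uv})$ entries above it. Two assumptions are in force throughout.

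**Assumption 2.1 (Blockwise Lipschitz regularity).** The interval $[0,1]$ is partitioned into finitely many intervals of positive length, called blocks. For some constant $C_f$,
$$|f(x,y)-f(x',y)|\le C_f|x-x'|$$
for all $y$ whenever $x,x'$ are interior points of the same block.

**Assumption 2.2 (Nondegenerate edges).** For some $\delta\in(0,1/2]$, we have $\delta\le f\le1-\delta$.

The *AK class* consists of the graphons satisfying Assumptions 2.1–2.3 of AK. Those conditions imply ours. They add a lower Lipschitz bound on nonconstant blocks, two-hop identifiability, and separation of blocks. We need them only for comparisons.

### 2.2 Leave-one-out smoothing and neighborhood-size selection

Fix a row $i$, and write $V=[n]\setminus\{i\}$ and $G=A^2$. For distinct $k,\ell\in V$, put
$$W_{k\ell}=G_{i\ell}-G_{k\ell},\qquad D_k=\max_{\ell\in V\setminus\{k\}}|W_{k\ell}|.$$
We call the index $\ell$ a *witness* for $k$. After deletion of $j\in V\setminus\{k\}$, the distance from $i$ to $k$ is
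$$D_k^{(-j)}=\max_{\ell\in V\setminus\{j,k\}}\bigl|W_{k\ell}-(A_{ij}-A_{kj})A_{j\ell}\bigr|. \tag{2.1}$$
This is $n-1$ times the distance of AK.

Let $\mathcal N^{(-j)}(h)$ contain the first $h$ vertices of $V\setminus\{j\}$ in increasing order of $D_k^{(-j)}$. As in AK, ties are always broken by vertex label. Write $\langle x_j\rangle=(n-1)^{-1}\sum_{j\in V}x_j$. The estimate and its score are
$$\tilde P_{ij}(h)=\frac1h\sum_{k\in\mathcal N^{(-j)}(h)}A_{kj},\qquad \widehat R(h)=\bigl\langle(A_{ij}-\tilde P_{ij}(h))^2\bigr\rangle.$$
The selector $\widehat h$ is the smallest minimizer of $\widehat R$ over a deterministic grid $\mathcal H\subseteq\{1,\dots,n-2\}$. The row loss and risk are
$$\mathcal L(h)=\bigl\langle(\tilde P_{ij}(h)-P_{ij})^2\bigr\rangle,\qquad R(h)=\mathbb E[\mathcal L(h)\mid P].$$

For each fixed $h$, Section 5 and Theorem 3.4 of AK give
$$\mathbb E[\widehat R(h)\mid P]=\langle P_{ij}(1-P_{ij})\rangle+R(h),\qquad R(h)\ge\frac{\delta(1-\delta)}h. \tag{2.2}$$

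Their Theorem 3.2 applies in the AK class when $C_0\log n\le h=o(n)$ and $C_0$ is large enough. It states that, with probability tending to one, every selected neighbor $k$ satisfies
$$\sup_y|f(\xi_k,y)-f(\xi_i,y)|\le C\bigl(h/n+\sqrt{\log n/n}\bigr),$$
and that the left side vanishes in block models. Thus
$$\mathcal L(\lceil n^{2/3}\rceil)=O_{\mathbb P}(n^{-2/3}),\qquad \mathcal L(\lceil n/\log n\rceil)=O_{\mathbb P}(\log n/n)\ \text{ in block models}. \tag{2.3}$$

### 2.3 Notation and conventions

Let $E=A-P$. The centered score
$$S(h)=\widehat R(h)-\langle E_{ij}^2\rangle$$
has the same minimizers as $\widehat R$, and its conditional mean given $P$ is $R(h)$.

Let $s_h$ be the $h$th smallest of the $D_k$, and define
$$N(s)=\#\{k:D_k\le s\},\qquad m(h)=\#\{k:|D_k-s_h|\le4\}.$$
For a fixed $\varepsilon\in(0,1/100]$, we use the scales
$$r_n=\sqrt{\log n/n},\qquad \Delta=n^{1/3},\qquad w=\lfloor n^{1/2-\varepsilon}\rfloor,\qquad g=\lceil\sqrt n\,\log^{1/4}n\rceil.$$
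They satisfy $\Delta\ll w\ll\sqrt n\ll g\ll nr_n$.

Constants $c,C>0$ may depend on $f$ and $\varepsilon$. We take $n$ sufficiently large and write *whp* for "with probability tending to one."

## 3. Tied distances and the cross-validation score

### 3.1 Upper and lower bounds on ties

The first result limits the number of distances in a short window.

**Theorem 3.1 (Upper bound on near ties).** There is a constant $m_0$, depending only on $\varepsilon$, such that whp, for all integers $s$ and $1\le u\le w$,
$$N(s)-N(s-u)\le m_0+n^\varepsilon\frac uw\bigl(N(s-w)+1\bigr). \tag{3.1}$$
In particular, whp, for all $h$,
$$m(h)\le m_0+10n^{2\varepsilon-1/2}h. \tag{3.2}$$

The ties that affect the score have the following form.

**Definition 3.2 (Clean tie).** A *clean $\nu$-tie at level $s$* occurs if the set $K=\{k:|D_k-s|\le2\}$ has exactly $\nu$ elements, and there are a sign $\sigma\in\{-1,1\}$ and distinct witnesses $\ell_k\notin K$ such that, for each $k\in K$,
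$$W_{k\ell_k}=\sigma s,\qquad |W_{k\ell}|\le s-2\quad(\ell\ne\ell_k).$$
Its *rank* is $N(s)$.

**Theorem 3.3 (Existence of clean ties).** Fix $\nu\ge2$ and $\varepsilon\le1/(100\nu)$. Whp there are at least $n^{1/2-9\nu\varepsilon}$ clean $\nu$-ties of rank at most $n^{1/2-3\varepsilon}$.

Both theorems are proved in Appendix C.

### 3.2 Consequences for the score

Define
$$d=\lceil16/\delta^3\rceil,\qquad \nu=\lceil2d/\delta^2\rceil. \tag{3.3}$$
We will show that the centered score is negative when the neighborhood stops $d$ places before the end of a clean $\nu$-tie of suitable rank.

**Theorem 3.4 (Behavior of the score).** Let $\nu$ be as in (3.3), and fix $\varepsilon\le1/(100\nu)$. Whp the following statements hold together.

(a) For every $1\le h\le n-2$, we have $S(h)\ge-C/h-Cn^{2\varepsilon-1/2}$.

(b) At least $\frac12n^{1/2-9\nu\varepsilon}$ integers $h\in[n^{1/3},n^{1/2-3\varepsilon}]$ satisfy $S(h)\le-1/h$.

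(c) For $\log n\le h\le n^{1/2-2\varepsilon}$, we have $c/h\le\mathcal L(h)\le C/h$.

Parts (a) and (b) show that large neighborhoods cannot match the low scores of some small ones.

## 4. Lower bounds for the selected estimate

**Theorem 4.1 (Square-root barrier).** Under Assumptions 2.1 and 2.2, there is $\gamma=\gamma(\delta)>0$ with the following property. If $\mathcal H$ contains every integer in $[n^{1/3},n^{1/2}]$, then whp
$$\widehat h\le n^{1/2-\gamma},\qquad R(\widehat h)\ge n^{-1/2+\gamma}.$$
If also $\min\mathcal H\ge\log n$, then whp $\mathcal L(\widehat h)\ge n^{-1/2+\gamma}$.

The theorem includes the undersmoothed grid $\{h:C_0\log n\le h\le\bar h_n\}$ of AK whenever $\bar h_n\ge\sqrt n$. Comparison with (2.3) gives the next statement.

**Corollary 4.2 (Polynomial loss relative to the oracle).** Let $\mathcal H=\{h:\log n\le h\le n-2\}$. For every graphon in the AK class, whp
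$$\mathcal L(\widehat h)\ge n^{1/6}\min_{h\in\mathcal H}\mathcal L(h).$$
For every block model in that class, the factor $n^{1/6}$ can be replaced by $n^{1/2}$.

A lower bound in expectation does not require many candidates.

**Theorem 4.3 (One unfavorable candidate suffices).** Suppose Assumptions 2.1 and 2.2 hold, and fix $\eta>0$. There is a deterministic sequence $h_n^*\in[n^{1/3},n^{1/2}]$, depending on $f$ and $\eta$, such that for all large $n$,
$$\mathbb E\,\mathcal L(\widehat h)\ge n^{-1/2-\eta}$$
for every grid with $h_n^*\in\mathcal H$ and $\min\mathcal H\ge\log n$.

For $f\equiv p$, we have $\mathbb E\mathcal L(n-2)=p(1-p)/(n-2)$. The two-point grid $\{h_n^*,n-2\}$ therefore loses a factor of at least $n^{1/2-\eta}$.

**Theorem 4.4 (Sharpness of the exponent).** For every $\eta>0$, there is $p\in(0,1)$ with the following property. If $f\equiv p$ and $\mathcal H$ satisfies both conditions of Theorem 4.1, then whp
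$$\widehat h\ge n^{1/2-\eta},\qquad \mathcal L(\widehat h)\le Cn^{-1/2+\eta}.$$

## 5. An oracle inequality for two-fold tuning

Split $V$ into deterministic halves $V_1,V_2$. For $j\in V_a$ and $h\le n/3$, estimate $P_{ij}$ by averaging $A_{kj}$ over the $h$ nearest neighbors of $i$ in the graph with all of $V_a$ deleted. Let $\mathcal L_a(h)$ be the mean squared error over $j\in V_a$. Let $\widehat h_a$ minimize the squared validation error over the same columns.

**Proposition 5.1 (Two-fold selection).** Whp, for $a=1,2$,
$$\mathcal L_a(\widehat h_a)\le3\min_{h\le n/3}\mathcal L_a(h)+C\frac{\log n}n.$$
The right side is $O_{\mathbb P}(n^{-2/3})$ in the AK class, and $O_{\mathbb P}(\log n/n)$ for its block models.

This is the classical hold-out inequality; see Arlot and Celisse (2010). It applies because no validation edge enters any predictor in its own fold.

## 6. Discussion and extensions

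Deleting one vertex gives the independence needed for inference in one column. Tuning combines all columns, and their rankings share the same ties. The resulting errors need not average out.

### 6.1 Limitations

Our results are asymptotic, and the proof gives only $\gamma\asymp\delta^5$. The size in Theorem 4.3 is obtained by averaging, so that theorem does not address a prescribed sparse grid. We also make no claim about the coverage of confidence intervals after selection.

### 6.2 Future work

Theorem 4.4 identifies the best exponent valid across the whole class. The exact order of $\widehat h$ for an individual graphon remains open. So does the behavior of a score pooled over all rows, in which errors from different ties might cancel.

## Appendix A. Proofs of the score and risk results

### A.1 Preliminaries

Call $v'\ne v$ a *companion* of $v$ if their positions lie in the same block and differ by at most $2n^{-1/2}$. Their rows of $P$ then differ by $O(\sqrt n)$ in $\ell^1$. By Chernoff's inequality, whp every vertex has at least $\sqrt n$ companions. Unless stated otherwise, we condition on such positions in all appendices. The estimates are uniform over them.

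We use two concentration facts.

**(H)** Consider a fixed family of polynomially many sums, each with at most $n$ independent, uniformly bounded terms. Whp every sum is within $Cnr_n$ of its mean. This follows from Hoeffding's inequality and a union bound.

**(R)** Let $Y$ be a sum of indicators that are functions of independent variables, with each variable affecting at most two indicators. Then
$$\mathbb P(Y\le\mathbb EY/2)\le e^{-\mathbb EY/16},\qquad \mathbb P(Y\ge2x)\le e^{-x/6}\quad(x\ge\mathbb EY).$$
This follows from Gavinsky, Lovett, Saks and Srinivasan (2015), who prove the Chernoff bounds for such sums with the exponent divided by two.

For $y\in[0,1]^V$, define
$$S[y]=\langle(A_{ij}-y_j)^2\rangle-\langle E_{ij}^2\rangle=\langle(y_j-P_{ij})^2\rangle-2\langle E_{ij}(y_j-P_{ij})\rangle.$$
Then
$$|S[y]-S[y']|\le2\langle|y_j-y'_j|\rangle, \tag{A.1}$$
and the squared loss satisfies the same bound.

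Let $\mathcal N(h)$ contain the first $h$ vertices in increasing order of $D_k$. Put $\bar A_j(h)=h^{-1}\sum_{k\in\mathcal N(h)}A_{kj}$.

**Lemma A.1 (Full-data neighborhoods).** Whp:

(a) $|\langle E_{ij}P_{ij}\rangle|+\max_{k\in V}|\langle E_{ij}A_{kj}\rangle|\le Cr_n$;

(b) $s_{\lfloor\sqrt n\rfloor}\le Cnr_n$;

(c) $\langle(\bar A_j(h)-P_{ij})^2\rangle\le2/h+Cr_n$ for all $h\le\sqrt n$;

(d) $\langle|\bar A_j(h)-P_{ij}|\rangle\ge c/\sqrt h$ for all $\log n\le h\le\sqrt n$.

*Proof.* Fact (H) gives (a). It also gives, uniformly,
$$W_{k\ell}=(P_{i\cdot}-P_{k\cdot})\cdot P_{\ell\cdot}+O(nr_n).$$
Hence each companion $k$ of $i$ has $D_k\le Cnr_n$, which proves (b).

For (c), we follow Zhang, Levina and Zhu (2017). Choose companions $i',k'\notin\{i,k\}$ of $i$ and $k$. Then
$$\|P_{i\cdot}-P_{k\cdot}\|_2^2=W_{ki'}-W_{kk'}+O(nr_n)\le2D_k+Cnr_n.$$
By (b), $\langle(P_{kj}-P_{ij})^2\rangle\le Cr_n$ for all $k\in\mathcal N(h)$. By (H), $|\langle E_{kj}E_{vj}\rangle|\le Cr_n$ for all $k\ne v$. So the average of any $h$ noise rows has mean square at most $1/h+Cr_n$. These two bounds give (c).

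For (d), fix a set of $h$ rows. Its averages in the columns outside the set are independent. If $c$ is small, the Berry–Esseen theorem shows that each lies within $c/\sqrt h$ of $P_{ij}$ with probability at most $1/4$. More than half do so with probability at most $e^{-c'n}$. A union bound over at most $n^{\sqrt n+1}$ sets finishes the proof. ∎

Choose a maximizing witness $\ell(k)$ for each $k$, and put $X_j=\{j\}\cup\{k:\ell(k)=j\}$. Define the *surrogate distance* of $k$ in column $j$ to be $D_k^{(-j)}$ if $k\notin X_j$, and $D_k$ otherwise. By (2.1), it is always within one of $D_k$. Let $y_j^\circ(h)$ average $A_{kj}$ over the first $h$ vertices of $V$ in this order.

**Lemma A.2 (Effect of deletion).** For every $h\le n-2$,
$$\langle|\tilde P_{ij}(h)-y_j^\circ(h)|\rangle\le\frac2h,\qquad \langle|\tilde P_{ij}(h)-\bar A_j(h)|\rangle\le\frac{m(h)+2}h.$$

*Proof.* The true and surrogate orders agree outside $X_j$. Their initial segments of length $h$ therefore share at least $h-|X_j|$ elements. Since $\langle|X_j|\rangle=2$, the first bound follows.

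The surrogate neighborhood contains every $k$ with $D_k\le s_h-3$ and no $k$ with $D_k\ge s_h+3$. The same holds for $\mathcal N(h)$. Thus $|y_j^\circ(h)-\bar A_j(h)|\le m(h)/h$. ∎

### A.2 Proof of Theorem 3.4

Lemma A.1(a) gives $S[\bar A(h)]\ge-Cr_n$ for every $h$. Part (a) follows from (A.1), Lemma A.2 and (3.2).

In the range of (c), $m(h)$ is bounded. Lemmas A.1(c) and A.2 give $\mathcal L(h)\le C/h$. Lemmas A.1(d) and A.2 give
$$\mathcal L(h)^{1/2}\ge\langle|\tilde P_{ij}(h)-P_{ij}|\rangle\ge c/\sqrt h-C/h.$$
Since $h\ge\log n$, this proves (c).

For (b), consider a clean $\nu$-tie $(K,(\ell_k),\sigma)$ at level $s$. Suppose that $h=N(s)-d$ lies in $[n^{1/3},n^{1/2-3\varepsilon}]$. We show that $S(h)\le-1/h$.

In every surrogate order, vertices with $D_v\le s-3$ precede $K$, and vertices with $D_v\ge s+3$ follow it. Let $Q_j$ consist of the last $d$ vertices of $K$ in column $j$, and put $T_j=\sum_{k\in Q_j}A_{kj}$. Then
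$$y_j^\circ(h)=\frac1h\Bigl(\sum_{k\in\mathcal N(h+d)}A_{kj}-T_j\Bigr).$$
This differs from $\bar A_j(h+d)$ by at most $d/h$. Since $h\to\infty$ and $hr_n\to0$, Lemma A.1(a),(c) yields
$$S[y^\circ(h)]\le\frac{2+2\langle E_{ij}T_j\rangle+o(1)}h. \tag{A.2}$$

For $j\notin K\cup\{\ell_k:k\in K\}$, the surrogate distance of $k\in K$ is
$$s+\sigma(A_{kj}-A_{ij})A_{j\ell_k}. \tag{A.3}$$
The order induced by (A.3) does not depend on $s$. We can therefore define $T_j$ through (A.3) for every deterministic tuple $(K,(\ell_k),\sigma)$, whether or not it is a tie. For each tuple, the variables $E_{ij}T_j$ in these columns are independent. By (H), simultaneously over all $O(n^{2\nu})$ tuples, their average is within $O(r_n)$ of the average of $\operatorname{Cov}(A_{ij},T_j)$. The $2\nu$ omitted columns contribute $O(1/n)$.

We now bound this covariance for a deterministic tuple, starting with $\sigma=1$.

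Given $A_{ij}=0$, a vertex moves to level $s+1$ exactly when $A_{kj}=A_{j\ell_k}=1$, and otherwise stays at $s$. These events are independent, each with probability at least $\delta^2$. Fewer than $d$ occur with probability at most $e^{-d/4}\le\delta^2/2$. Otherwise $T_j=d$. Hence
$$\mathbb E[T_j\mid A_{ij}=0]\ge d(1-\delta^2/2).$$

Given $A_{ij}=1$, a vertex moves to level $s-1$ exactly when $A_{kj}=0$ and $A_{j\ell_k}=1$, and otherwise stays at $s$. Condition on the set of vertices that move, which determines $Q_j$. Each $k\in K$ then has $A_{kj}=0$ with conditional probability at least $\delta^2$. Hence
$$\mathbb E[T_j\mid A_{ij}=1]\le d(1-\delta^2).$$

It follows that
$$\operatorname{Cov}(A_{ij},T_j)\le-\delta(1-\delta)\,d\delta^2/2\le-d\delta^3/4\le-4.$$
For $\sigma=-1$, replace $A_{ij}$ and all $A_{kj}$, $k\in K$, by their complements. This reduces (A.3) to the previous case and preserves the covariance.

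Combining this with (A.2), (A.1) and Lemma A.2 gives
$$S(h)\le\frac{4+2-8+o(1)}h\le-\frac1h.$$
Distinct clean ties have distinct ranks, and $n^{1/2-9\nu\varepsilon}\gg n^{1/3}$. Theorem 3.3 therefore supplies the number of sizes claimed in (b). ∎

### A.3 Proofs of the lower bounds

*Proof of Theorem 4.1.* Take $\varepsilon=1/(100\nu)$ and work on the event $\Omega$ of Theorem 3.4. The grid contains a size from part (b), so
$$S(\widehat h)\le-n^{3\varepsilon-1/2}. \tag{A.4}$$
Part (a) then forces $\widehat h\le Cn^{1/2-3\varepsilon}\le n^{1/2-2\varepsilon}$. The conclusions follow from (2.2) and part (c), with $\gamma=\varepsilon$. ∎

*Proof of Theorem 4.3.* Choose $\varepsilon\le1/(100\nu)$ with $9\nu\varepsilon<\eta$, and let $\Omega$ be the event of Theorem 3.4. Under the unconditional law, part (b) gives
$$\sum_{n^{1/3}\le h\le n^{1/2-3\varepsilon}}\mathbb P\bigl(\Omega\cap\{S(h)\le-1/h\}\bigr)\ge\tfrac14n^{1/2-9\nu\varepsilon}.$$
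Some term, indexed by $h_n^*$, is at least $\frac14n^{-9\nu\varepsilon}$. On its event, (A.4) holds for every grid containing $h_n^*$. The preceding proof then gives $\mathcal L(\widehat h)\ge n^{-1/2}$. Taking expectations finishes the proof. ∎

### A.4 Proof of Theorem 4.4

We may assume $\eta\le1/50$. Apply (3.2) with $\varepsilon=\eta/2$. Whp, for $h\le n^{1/2-\eta}$, we have $m(h)\le m_1:=m_0+10$. The constant $m_1$ does not depend on the graphon. Set $p=1/(4m_1)$.

We first sharpen Lemma A.2. Fix distinct $j,k\in V$, and condition on rows $i,k$ of the deleted graph $A^{(-j)}$. Let
$$Y=\sum_{v\ne j}(A_{iv}-A_{kv})\beta_v,$$
where the $\beta_v$ are independent $\operatorname{Bernoulli}(p)$ variables. This is the conditional law of $W_{kj}$ given $A^{(-j)}$. Let $x$ be the largest integer with $\mathbb P(|Y|\ge x)>\log^2n/n$.

Each expression inside the absolute value in (2.1) can be coupled to lie within three of $Y$, since only the terms $v=i,k,\ell$ differ. Each unexposed edge affects at most two of these expressions. By (R), $D_k^{(-j)}\ge x-3$ except with probability $e^{-c\log^2n}$. When this holds,
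$$\mathbb P\bigl(|W_{kj}|>D_k^{(-j)}+3\mid A^{(-j)}\bigr)\le\log^2n/n. \tag{A.5}$$

Let $H=\lfloor\sqrt n\rfloor$. Call column $j$ *regular* if $j\notin\mathcal N(H)$ and $D_k\le D_k^{(-j)}+3$ for all $k\in\mathcal N^{(-j)}(H)$. This neighborhood is determined by $A^{(-j)}$, and $D_k\le\max\{D_k^{(-j)}+1,|W_{kj}|\}$. Thus (A.5) and Markov's inequality show that whp the fraction of irregular columns is at most $n^{-1/2}\log^3n$.

Fix $\log n\le h\le n^{1/2-\eta}$ and a regular column $j$. Since $D_k^{(-j)}\le D_k+1$, every selected vertex has $D_k^{(-j)}\le s_h+1$, and hence $D_k\le s_h+4$. Some selected vertex has $D_k\ge s_h$, and hence $D_k^{(-j)}\ge s_h-3$. So every vertex with $D_k\le s_h-5$ is selected.

Let $y_j=\tilde P_{ij}(h)$ in regular columns and $y_j=\bar A_j(h)$ in the others. Then $S(h)=S[y]+o(1/h)$. With $K=\{k:|D_k-s_h|\le4\}$, we can write
$$y_j=\frac1h\Bigl(\sum_{k:D_k\le s_h-5}A_{kj}+T_j\Bigr),\qquad 0\le T_j\le\sum_{k\in K}A_{kj}.$$
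Also, $|y_j-\bar A_j(h)|\le m_1/h$.

By (H), uniformly over vertices $u,v$,
$$\langle(A_{uj}-p)(A_{vj}-p)\rangle=p(1-p)\mathbf 1\{u=v\}+O(r_n),$$
and $\langle A_{ij}A_{kj}\rangle=p^2+O(r_n)$ for $k\in V$. Therefore
$$\langle(y_j-p)^2\rangle=\frac{p(1-p)+o(1)}h,\qquad \langle E_{ij}T_j\rangle\le\sum_{k\in K}\langle A_{ij}A_{kj}\rangle\le m_1p^2+o(1).$$
Together with Lemma A.1(a), this gives, uniformly in the stated range,
$$S(h)\ge\frac{p(1-p)-2m_1p^2-o(1)}h>0.$$
By (A.4), none of these sizes is selected. The loss bound follows from Theorem 3.4(c), applied as in the proof of Theorem 4.1. ∎

### A.5 Proof of Proposition 5.1

Condition on all edges except $A_{ij}$, $j\in V_a$. This fixes the predictors in fold $a$. Let $S_a(h)$ be the centered score on that fold. Hoeffding's inequality gives, whp and for all $h$,
$$|S_a(h)-\mathcal L_a(h)|\le Cr_n\mathcal L_a(h)^{1/2}\le\tfrac12\mathcal L_a(h)+Cr_n^2.$$
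Comparing the scores at $\widehat h_a$ and $h$ proves the inequality.

For any one $j\in V_a$, the neighborhood used in this fold is the LOO neighborhood in the graph induced on $([n]\setminus V_a)\cup\{j\}$. The localization theorem quoted in Section 2.2 applies to this graph and gives the stated rates. ∎

## Appendix B. Auxiliary results for two-hop counts

### B.1 A switching inequality

We compare probabilities by counting local changes and their reversals. This is the switching method of random graph theory; see McKay and Wormald (1990). Our changes shift a few prescribed entries of $G$ and have a much smaller effect on all others.

Fix an integer $q$. A *move* is a triple $\mu=(K,L,t)$, where $K,L$ are disjoint vertex sets, $i\in L$, and $|K|+|L|\le q$. The integer array $t=(t_{k\ell})_{K\times L}$ satisfies $|t_{k\ell}|\le3g$ and $|t_{ki}|\le5$. Unspecified shifts are zero.

Primes denote quantities computed from a second graph $A'$. For a vertex set $Z$, call $A'$ a *$(\mu,Z)$-image* of $A$ if:

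- **(I1)** $G'_{k\ell}=G_{k\ell}+t_{k\ell}$ on $K\times L$;
- **(I2)** $|G'_{uv}-G_{uv}|\le\Delta/2$ for every other unordered pair of distinct vertices;
- **(I3)** $G'_{uv}=G_{uv}$ for $u,v\in(Z\cup L)\setminus K$.

In an image, $W'_{k\ell}=W_{k\ell}-t_{k\ell}$ on $K\times(L\setminus\{i\})$. Any entry $W_{uv}$ changes by at most $\Delta$, unless the unordered pair $\{u,v\}$ carries a nonzero shift.

**Lemma B.1 (Switching inequality).** There is a set $\mathcal T$ of graphs, with $\mathbb P(\mathcal T)\to1$, for which the following holds. Let $\mathcal B\subseteq\mathcal T$. Assign to each $A\in\mathcal B$ at least $F$ moves and a set $Z(A)$ of at most $\sqrt n/\log n$ vertices. Say that $\mu$ *leads to* $A'$ if $\mu$ is assigned to some $A\in\mathcal B$ and $A'$ is a $(\mu,Z(A))$-image of $A$. If at most $F'$ moves lead to any one graph, then
$$\mathbb P(\mathcal B)\le e^{C\log^{3/4}n}\,F'/F,$$
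where $C$ depends only on $f$ and $q$.

*Proof.* Cut the blocks into $O(n^{2/3})$ intervals of length at most $n^{-2/3}$, and pair vertices within each interval. This gives at least $n/3$ disjoint pairs. For a pair $e=(z,z')$, put $x_v(e)=A_{vz}-A_{vz'}$. If $v\notin e$, this variable takes each of the values $-1,0,1$ with probability at least $\delta^2$, and its mean is $O(n^{-2/3})$.

Given $K,L$ and $(k,\ell)\in K\times L$, let $\Pi_{k\ell}$ contain the pairs $e$ disjoint from $K\cup L$ for which
$$\{v\in K\cup L:x_v(e)\ne0\}=\{k,\ell\}.$$
These cells are disjoint. Split each into $\Pi_{k\ell}^{+}$ and $\Pi_{k\ell}^-$ by the sign of $x_k(e)x_\ell(e)$.

Let $\mathcal T$ be the event that, for all $K,L,k,\ell$ and $v\notin K\cup L$,
$$|\Pi_{k\ell}^\pm|\ge cn,\qquad \bigl||\Pi_{k\ell}^+|-|\Pi_{k\ell}^-|\bigr|\le Cnr_n,\qquad \Bigl|\sum_{e\in\Pi_{k\ell}^\pm}x_k(e)x_v(e)\Bigr|\le Cnr_n. \tag{B.1}$$
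After omission of the pair containing $v$, the underlying sums have independent terms. The first has mean of order $n$, and the other two have mean $O(n^{1/3})$. Thus $\mathbb P(\mathcal T)\to1$ by (H).

*The random change.* Fix $A\in\mathcal B$ and an assigned move. For each nonzero $t_{k\ell}$, choose $|t_{k\ell}|$ pairs uniformly from the half of $\Pi_{k\ell}$ whose sign is opposite to that of $t_{k\ell}$. For each chosen pair $(z,z')$, exchange $A_{kz}$ and $A_{kz'}$, preserving symmetry. Let $Q_\mu(A,A')$ be the probability of obtaining $A'$.

One exchange changes the inner product of row $k$ with the original row $v$ by $-x_k(e)x_v(e)$. Rows in $L$ are unchanged, so (I1) holds. The definition of the cells also shows that $G_{kk'}$ is unchanged for $k,k'\in K$. Each row outside $K$ changes in at most one entry, so $G_{uv}$ changes by at most two for $u,v\notin K$.

For $k\in K$ and $v\notin K\cup L$, the change in $G_{kv}$ is within one of $-\sum x_k(e)x_v(e)$, summed over the pairs chosen for row $k$. By (B.1), each cell contributes a mean of $O(gr_n)$. By Hoeffding's (1963) inequality for sampling without replacement, its deviation exceeds $n^{0.3}$ with probability at most $2e^{-n^{0.6}/(6g)}$. Hence (I2) holds with probability $1-o(1)$.

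A chosen pair meets $Z(A)$ with probability $O(g|Z(A)|/n)=o(1)$. If none does, (I3) holds. So the outcome is an image with probability at least $1/2$.

*Reversal.* Fix $\mu$ and $A'$. Exchanges preserve the cells and move the chosen pairs to the opposite halves. Let $\alpha_{k\ell}$ and $\beta_{k\ell}$ be the original sizes of the source half and the other half. They are determined by $\mu$ and $A'$.

At most $\prod\binom{\beta_{k\ell}+|t_{k\ell}|}{|t_{k\ell}|}$ graphs can produce $A'$, and each does so with probability $\prod\binom{\alpha_{k\ell}}{|t_{k\ell}|}^{-1}$. If one of them is in $\mathcal T$, the product of these two quantities is at most
$$\prod_{k,\ell}\left(\frac{\beta_{k\ell}+|t_{k\ell}|}{\alpha_{k\ell}-|t_{k\ell}|}\right)^{|t_{k\ell}|}\le e^{Cgr_n}\le e^{C'\log^{3/4}n}.$$
Each of the $O(g)$ exchanges multiplies the probability of the graph by $1+O(n^{-2/3})$. It follows that
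$$\sum_{A\in\mathcal B:\ \mu\text{ assigned to }A}\mathbb P(A)Q_\mu(A,A')\le2e^{C'\log^{3/4}n}\,\mathbb P(A').$$
Sum over all $(\mu,A')$ such that $\mu$ leads to $A'$. The left side totals at least $F\,\mathbb P(\mathcal B)/2$. The right side totals at most $2e^{C'\log^{3/4}n}F'$. ∎

In each application, we intersect the event under study with $\mathcal T$ for a suitable fixed $q$. Unless specified, $Z(A)$ is empty.

### B.2 Nearly maximizing witnesses

Put $b=\lceil3/\varepsilon\rceil$ and
$$\Lambda_k=\{\ell:|W_{k\ell}|\ge D_k-10w\}.$$

**Lemma B.2 (Few witnesses on the scale $w$).** Whp, $|\Lambda_k|<b$ for every $k$. In particular, $D_k>10w$ for every $k$.

*Proof.* Fix $k$. If $|\Lambda_k|\ge b$, select $b$ of its elements. Take $K=\{k\}$, and increase the absolute value of each selected entry by any integer in $(g,2g]$, treating zero as positive. This gives $F=g^b$ moves.

In an image, the selected entries are the $b$ largest in absolute value in row $k$ of $W'$, and their signs are unchanged. The move is then determined by the original $D_k$ and the $b$ original gaps $D_k-|W_{k\ell}|$. Thus $F'\le n(10w+1)^b$.

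Lemma B.1 bounds the probability within $\mathcal T$ by $n^{1-\varepsilon b+o(1)}\le n^{-2+o(1)}$. Take a union bound over $k$. ∎

On the larger scale $g$, many of the nearest vertices have a choice of witnesses.

**Lemma B.3 (Many witnesses on the scale $g$).** Let $a=1/2-8\varepsilon$. Whp there are an integer $s_*$, a sign $\sigma$, and a set $B$ with
$$|B|\ge n^a,\qquad N(s_*-1)+1\le n^{a+\varepsilon},$$
such that every $k\in B$ has $D_k\le s_*$ and has at least $\log n$ witnesses with $\sigma W_{k\ell}\ge s_*-2g$.

*Proof.* Let $\mathbb P_k$ denote probability conditional on rows $i$ and $k$ of $A$. Let $\tau_k$ be the largest integer $x\ge0$ with
$$\sum_\ell\mathbb P_k(|W_{k\ell}|\ge x)\ge\log^2n.$$
Each unexposed edge affects at most two of the variables $W_{k\ell}$. By (R), whp every $k$ has at least $\frac12\log^2n$ witnesses with $|W_{k\ell}|\ge\tau_k$. In particular, $\tau_k\le D_k$.

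We next show that
$$\mathbb P_k(D_k\ge\tau_k+g)\le\log^{-2}n. \tag{B.2}$$
Let $\theta_\ell$ be the conditional mean of $W_{k\ell}$. Its conditional variance is at most $n/4$, so $|W_{k\ell}-\theta_\ell|<\sqrt n$ with probability at least $3/4$. Companions of $\ell$ have means within $C\sqrt n$ of $\theta_\ell$. Summing over these companions gives
$$\tau_k\ge|\theta_\ell|-C\sqrt n. \tag{B.3}$$

Each of $\pm W_{k\ell}$ is an integer translate of a sum of independent Bernoulli variables. Its tail function is therefore log-concave on the integers. The tail falls from at least $3/4$ to at most $1/4$ over an interval of length at most $2\sqrt n+2$ around the mean. Beyond that interval, each unit step multiplies it by at most $e^{-1/(2\sqrt n)}$. With (B.3), this gives
$$\mathbb P_k(|W_{k\ell}|\ge\tau_k+g)\le Ce^{-g/(2\sqrt n)}\,\mathbb P_k(|W_{k\ell}|\ge\tau_k+1).$$
Summing over $\ell$ and using the maximality of $\tau_k$ proves (B.2).

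Now condition only on row $i$. Each $\tau_k$ is a function of row $k$, so (R) applies to $Y(x)=\#\{k:\tau_k\le x\}$. Let $\phi(x)$ be its conditional mean. Consider the values $H=16^p\lceil n^a\rceil\le n^{a+\varepsilon}$, for $p=0,1,\dots$. Their number is of order $\log n$. Let $x_H\ge0$ be the smallest integer with $\phi(x_H)\ge H$.

By (R), (B.2) and Markov's inequality, whp all these $H$ satisfy
$$Y(x_H-1)<2H,\qquad Y(x_H)\ge\phi(x_H)/2,$$
$$\#\{k:\tau_k\le x_H,\ D_k\ge\tau_k+g\}\le\phi(x_H)/4.$$
Consequently, $N(x_H+g)\ge H/4$.

Since $\tau_k\le D_k$ and $2H<\lfloor\sqrt n\rfloor$, the first inequality and Lemma A.1(b) give $x_H\le Cnr_n$. Some consecutive values $H,16H$ therefore satisfy
$$x_{16H}-x_H\le Cnr_n/\log n\le g.$$

Take $s_*=s_{4H}$. Then $N(s_*-1)+1\le4H\le n^{a+\varepsilon}$ and $s_*\le x_{16H}+g\le x_H+2g$. At least $2H$ vertices have both $D_k\le s_*$ and $\tau_k\ge x_H$. Each has at least $\frac14\log^2n$ witnesses of one sign with $|W_{k\ell}|\ge s_*-2g$. At least half of these vertices share that sign, and they form $B$. ∎

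## Appendix C. Proofs of the results on ties

### C.1 Proof of Theorem 3.1

Let $\rho=\lceil4/\varepsilon\rceil$ and $m_0=(2b+1)\rho$. Fix integers $s\in[0,2n]$, $u\in[1,w]$ and $M\in[1,n]$. Consider the graphs satisfying Lemma B.2 for which $N(s-w)+1=M$ and (3.1) fails. Write $B=\{k:s-u<D_k\le s\}$, so that
$$|B|>m_0+n^\varepsilon uM/w.$$

*Forward count.* Join $k,k'\in B$ if $k\in\Lambda_{k'}$ or $k'\in\Lambda_k$. This graph has average degree at most $2b$. By Turán's theorem, it has an independent set of size at least $|B|/(2b+1)$. Choose any $\rho$-subset $K$ of that set.

For $k\in K$, let $\Gamma_k=\{\ell:|W_{k\ell}|\ge D_k-2w\}$. Take $L=\{i\}\cup\bigcup_{k\in K}\Gamma_k$, which is disjoint from $K$. For each $k$, choose an integer $t_k\in(2w,3w]$, and decrease $|W_{k\ell}|$ by $t_k$ for all $\ell\in\Gamma_k$. Signs are preserved because $D_k>10w$. This gives
$$F\ge(w|B|/m_0)^\rho\ge(n^\varepsilon uM/m_0)^\rho.$$

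*Backward count.* In an image, each $k\in K$ has $D'_k\le s-2w+\Delta$. Distances of vertices outside $K\cup L$ change by at most $\Delta$. Hence at most $N(s-w)+q$ vertices satisfy this inequality, and there are at most $(M+q)^\rho$ choices for $K$.

Entries in $\Gamma_k$ have new absolute value at least $D_k-5w$. Entries outside $\Lambda_k$ have new absolute value below $D_k-10w+\Delta$. So $\Gamma_k$ lies among the $b$ entries of largest absolute value in row $k$ of $W'$, which leaves at most $2^b$ choices.

Finally,
$$t_k+\max_{\ell\in\Gamma_k}|W'_{k\ell}|=D_k\in(s-u,s]$$
leaves $u$ choices for $t_k$. Thus $F'\le(2^bu(M+q))^\rho$.

Lemma B.1 bounds the probability within $\mathcal T$ by $n^{-\varepsilon\rho+o(1)}\le n^{-4+o(1)}$. A union bound over $(s,u,M)$ proves (3.1), which is trivial for other values of $s$. Taking $s=s_h+4$ and $u=9$ gives (3.2). ∎

### C.2 Proof of Theorem 3.3

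Put $J=n^{1/2-9\nu\varepsilon}$ and $a=1/2-8\varepsilon$. Let $\mathcal B$ consist of the graphs in $\mathcal T$ that satisfy the conclusions of Theorem 3.1 and Lemmas B.2 and B.3, but have fewer than $J$ clean $\nu$-ties of rank at most $n^{1/2-3\varepsilon}$. It suffices to show that $\mathbb P(\mathcal B)\to0$.

For $A\in\mathcal B$, fix $s_*,\sigma,B$ from Lemma B.3. Let $U=\{v:D_v\le s_*+2w\}$. Taking $u=w$ in (3.1) gives $N(s)+1\le2n^\varepsilon(N(s-w)+1)$. Three applications yield
$$|U|\le8n^{a+4\varepsilon}\le n^{1/2-3\varepsilon}. \tag{C.1}$$
Set $Z(A)=U\cup\bigcup_{v\in U}\Lambda_v$. Its size is at most $b|U|\le\sqrt n/\log n$.

*The moves.* Let $I(k)=\{v\in U:k\in\Lambda_v\}$. Since $\sum_k|I(k)|\le b|U|$, at least half of the vertices in $B$ have $|I(k)|\le2bn^{5\varepsilon}$. Choose any $\nu$ of them to form $K$. For this $K$, fix distinct witnesses $\ell_k\notin K$ with $\sigma W_{k\ell_k}\ge s_*-2g$. Define
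$$L=\{i\}\cup\{\ell_k:k\in K\},\qquad X=K\cup\{\ell_k:k\in K\}\cup\bigcup_{k\in K}I(k).$$
Then $|X|=O(n^{5\varepsilon})$.

Choose $t_{ki}\in\{0,5\}$ so that $c_k=G_{ik}+t_{ki}-G_{i\ell_k}$ satisfies $|c_k|\ge3$. Call an integer $s\in(s_*+w/2,s_*+w]$ *admissible* if:

1. $|s-D_v|>2$ for every $v\in U$;
2. $|s-D_v|>2\Delta$ for every $v\in X$;
3. $\bigl|s-\max_{v\in V\setminus\{k,\ell_k\}}|W_{\ell_kv}|\bigr|>2\Delta$ for every $k\in K$;
4. $\bigl|s-|\sigma s+c_k|\bigr|>2$ for every $k\in K$.

Because $|c_k|\ge3$, the last condition excludes only $O(1)$ integers. Altogether, $O(|U|+n^{5\varepsilon}\Delta)=o(w)$ integers are excluded.

For each admissible $s$, set $t_{k\ell_k}=W_{k\ell_k}-\sigma s$. These shifts have magnitude at most $w+2g\le3g$. We obtain
$$F\ge cn^{a\nu}w$$
moves.

*Every image has a clean tie at level $s$.* For $k\in K$, we have $W'_{k\ell_k}=\sigma s$. Every other entry in that row has absolute value at most $s_*+\Delta\le s-2$. The remaining vertices fall into four cases.

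- If $v\notin U\cup X$, both $D_v$ and $D'_v$ exceed $s_*+2w-\Delta$.
- If $v\in U\setminus X$, then $\Lambda_v\cap K=\emptyset$. By (I3), the entries indexed by $\Lambda_v$ are unchanged. The others stay below $D_v-9w$ in absolute value. Thus $D'_v=D_v$, and condition 1 applies.
- If $v\in X\setminus(K\cup L)$, then $|D'_v-D_v|\le\Delta$, and condition 2 applies.
- If $v=\ell_k$, then $W'_{vk}=\sigma s+c_k$. Its other entries change by at most $\Delta$, so conditions 3 and 4 apply.

In each case $|D'_v-s|>2$. Hence $K$ is a clean tie.

*Backward count.* Consider a clean tie of $A'$ at a level $s'\le s_*+w$. Suppose no $v\in X$ has $D_v$ or $D'_v$ within two of $s'$. The first two cases above show that it is also a clean tie of $A$. By (C.1), its rank in $A$ is at most $n^{1/2-3\varepsilon}$.

It follows that $A'$ has at most $J+10|X|\le2J$ clean ties at levels up to $s_*+w$. The new tie is therefore among the lowest $2J$ clean ties of $A'$. Choosing it determines $K$ and the witnesses. There are at most $(14g)^\nu$ choices for the shifts, so $F'\le2J(14g)^\nu$.

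Lemma B.1 now gives
$$\mathbb P(\mathcal B)\le n^{o(1)}\frac{Jg^\nu}{n^{a\nu}w}=n^{-(\nu-1)\varepsilon+o(1)}\longrightarrow0.\qquad∎$$
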